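# How Often Must an Update Schedule Be Relaxed? Nearly Tight Regret Bounds for Timing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timing bandit of Lin, Wang, Su and Chen, an operator learns over $T$ slots how long to keep a model, up to a maximum of $K$ slots, before updating it. Their algorithm has regret $\tilde O(\sqrt{KT})$ and never lengthens the update interval. We determine how far this bound can be improved if the interval may be lengthened at most $r$ times. We assume a known horizon, independent bounded degradation costs whose mean is non-decreasing in age, and a known bounded non-decreasing update cost. For all $K\ge2$ and $r\ge 0$, the minimax regret under the worst such update cost is

$$\tilde\Theta\Big(\min\Big\{\sqrt T\,K^{1/(2^{r+2}-2)},\ T^{2^{r+1}/(2^{r+2}-1)}\Big\}\Big).$$

For $K\le T^{1/3}$, the rate $\sqrt{KT}$ is therefore optimal without lengthenings, and one lengthening reduces it to $K^{1/6}\sqrt T$. If $K$ is also at least a fixed power of $T$, then $(1+o(1))\log_2\log_2K$ lengthenings are necessary and sufficient for regret $\tilde O(\sqrt T)$. The lower bound uses concave update costs. For convex update costs, we obtain regret $\tilde O(\sqrt T)$ with no lengthening.

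## I. Introduction

A deployed learning model loses accuracy as it ages, and replacing it is expensive. Lin, Wang, Su and Chen [1] cast the choice of update times as a bandit problem with *consecutive* feedback. Keeping a model for $k$ slots reveals its cost at every age up to $k$, so one trial of an interval also tests all shorter intervals. Their algorithm always plays the longest interval that has not been eliminated, and has regret $\tilde O(\sqrt{KT})$. They leave the fundamental limits of the problem open.

The intervals chosen by this algorithm can only shrink. This is useful in operation, because the current interval is a freshness guarantee that is never withdrawn. It also has a statistical cost. An interval of length $K$ spends $K$ slots to produce one sample at age one. The operator could test short intervals much faster by playing them, but could not then return to the long ones.

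We ask whether this accounts for the factor $\sqrt K$, and what a few returns would gain. Call it a *lengthening* when an inter-update interval is longer than the preceding one. Under the model of Sec. III, we make the following **contributions**.

▷ In Sec. IV-A, we prove a lower bound for all policies with at most $r$ lengthenings. It holds for every $K\ge2$, $T\ge 2$ and $r\ge0$, with an absolute constant. For $K\le T^{1/3}$, it shows that no policy with non-increasing intervals improves on the worst-case bound of [1] by more than logarithmic factors.

▷ In Sec. IV-B, we give an algorithm that matches the lower bound up to logarithmic factors for every $r$. Table I lists the resulting rates.

▷ In Sec. IV-C, we show that the penalty depends on the shape of the update cost. If that cost is convex in the age, for example constant or affine, then a policy with no lengthening has regret $\tilde O(\sqrt T)$.

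**TABLE I:** Minimax regret up to logarithmic factors.

| Update cost | Lengthenings | Regret |
|---|---|---|
| Worst case | $0$ | $\min\{K^{1/2}\sqrt T,\ T^{2/3}\}$ |
| Worst case | $1$ | $\min\{K^{1/6}\sqrt T,\ T^{4/7}\}$ |
| Worst case | $2$ | $\min\{K^{1/14}\sqrt T,\ T^{8/15}\}$ |
| Worst case | $\lceil\log_2\log_2K\rceil$ | $\sqrt T$ |
| Worst convex | $0$ | $\sqrt T$ |

## II. Related Work

The closest work is [1], from which we take the model and the rule of playing the longest surviving arm. Related timing problems have been studied for security updates [2], restarts [3], block replacement [4] and age of information [5]. In [5] the update cost is constant. The age-dependent update cost allowed in [1] is what makes our lower bound possible.

Our algorithms use a confidence radius that shrinks with the length of the arm. We claim neither this radius nor the *unrestricted* rate $\tilde O(\sqrt T)$ as new. We recall that a later version of [1] obtains that rate by a balanced form of elimination, but we have not been able to check that version. Our contribution is the trade-off between regret and lengthenings.

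Bandits with monotone arm sequences were studied by Chen [6] and by Jia, Li and Ravi [7]. With ordinary bandit feedback and unimodal Lipschitz rewards, the optimal regret is $\tilde\Theta(T^{3/4})$. Salem, Gupta and Kamble [8] recover $\tilde O(\sqrt T)$ under smoothness and strong convexity. The difficulty in [6], [7] is that the learner cannot see the arms ahead of it. In a timing bandit, a descending learner sees all the arms ahead of it, but at a reduced rate. Like [6], our lower bound changes measure at a stopping time.

Square-root recursions and doubly logarithmic thresholds are familiar from batched bandits [9], [10], bandits with switching budgets [11] and multi-pass streaming bandits [12]. Our sampling targets follow the grid of [9], and the second term of our rate has the same exponent of $T$ as $r+2$ batches. The first term behaves differently. In those problems, limited adaptivity raises the exponent of $T$. Here, for fixed $K$, the regret is of order $\sqrt T$ up to logarithms for every $r$, and the recursion acts on the exponent of $K$. It arises from a ladder of interval lengths that a good policy must climb in order.

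## III. Model and Problem Formulation

### A. System Model

There are $T\ge2$ slots, and $T$ is known. The model has age one in the first slot and after each update. Otherwise its age grows by one per slot, and it may not exceed $K\ge2$.

**Degradation Cost.** In a slot where the age is $j$, the operator pays and observes a cost in $[0,1]$. It is drawn independently of the past from an unknown law that depends only on $j$. Its mean $g(j)$ is non-decreasing in $j$. An *instance* is a choice of these $K$ laws. Our upper bounds use independence across all slots, including slots served by the same model.

**Update Cost.** Replacing a model of age $k$ costs $C(k)\in[0,1]$, where $C$ is known and non-decreasing. Put $C(0)=0$ and $c_j=C(j)-C(j-1)$. We call $C$

- *concave* if $c_1\ge c_2\ge\dots\ge c_K$;
- *strictly concave* if all these inequalities are strict;
- *convex* if $c_2\le c_3\le\dots\le c_K$.

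A convex cost may thus include a fixed charge. Other bounded costs reduce to this setting by scaling.

### B. Problem Formulation

The updates divide the horizon into *cycles* of lengths $k_1,k_2,\dots$, which sum to $T$. The last cycle may be cut short by the horizon. To *play arm $k$* is to run a cycle of length $k$. A policy may randomize, and may decide slot by slot whether to update.

A *lengthening* is an index $i$ with $k_{i+1}>k_i$. An *$r$-policy* makes at most $r$ lengthenings, almost surely, on every instance. Algorithm 1 of [1] is a $0$-policy.

### C. Optimal Solution and Performance Metrics

Define

$$\beta_k=\sum_{j\le k}g(j),\qquad \mu_k=\frac{\beta_k+C(k)}k,\qquad \mu^*=\mu_{k^*}=\min_{k\in[K]}\mu_k .$$

As in [1], the regret $R(T)$ is the policy's expected total cost minus that of updating every $k^*$ slots. We study

$$R_r^*(K,T)=\sup_C\ \inf_{r\text{-policies}}\ \sup_{\text{instances}}R(T).$$

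Let $h(k)=k(\mu_k-\mu^*)\in[0,k+1]$ be the excess cost of a cycle, and let $H=\sum_ih(k_i)$.

**Lemma 1.** *Every policy satisfies $|R(T)-\mathbb E H|\le1$. For every $n\in[K]$, we have $\min_{k\le n}\mu_k\le\mu^*+1/n$.*

The proof is in Appendix A. We use the following notation throughout:

$$p=r+1,\qquad \alpha=\frac1{2^{p}-1},\qquad \kappa=\min\{K,T^{1/(2+\alpha)}\},$$

$$\Psi=\sqrt{T\kappa^{\alpha}}=\min\Big\{\sqrt T\,K^{1/(2^{r+2}-2)},\ T^{2^{r+1}/(2^{r+2}-1)}\Big\}.$$

## IV. Lower Bound, Algorithms and Regret Analysis

### A. The Lower Bound

**Theorem 2.** *For all $K,T\ge2$ and $r\ge0$, there is a concave update cost for which every $r$-policy has*

$$R(T)\ge2^{-16}\,\Psi-1$$

*on some instance with Bernoulli costs. The same bound holds for every strictly concave $C$ with $C(1)\le1/4$, once $T$ is large enough in terms of $K$, $C$ and $r$.*

*Both statements extend to any policy for which, on every instance, the sequence $(k_i)$ has a strictly increasing subsequence of length $r+2$ with probability at most $1/2$.*

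The proof is in Appendix B. The last sentence covers, for example, any interleaving of $r+1$ non-increasing schedules.

**Idea of the construction.** The following informal calculation explains the exponent. Suppose that the best interval has length about $x_0$, so a good policy plays about $N=T/x_0$ cycles of that length. Suppose also that the policy aims for regret $R$.

Playing $N$ cycles of length $x$ gives about $Nx'$ samples of the ages that determine the cost of a shorter arm $x'$. An advantage of $(Nx')^{-1/2}$ per slot for that arm would go unnoticed, and would cost $Nx/\sqrt{Nx'}$ in total. This exceeds $R$ when $x'<Nx^2/R^2$. Such an arm must therefore be tested about $N$ times *before* the $N$ longer cycles are complete.

The same reasoning applies to those tests. We obtain a ladder $x_d\approx Nx_{d-1}^2/R^2$ that must be climbed from the bottom. It has $r+2$ rungs of length at least one unless $R^2\gtrsim Tx_0^{\alpha}$.

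### B. A Matching Algorithm

Let $m_k$ be the number of completed cycles of length at least $k$, and put $V_k=km_k$. Let $X_{j,s}$ be the $s$-th cost observed at age $j$. With $L=2\ln T$, define

$$\hat\mu_k=\frac{C(k)}k+\frac1{V_k}\sum_{j\le k}\sum_{s\le m_k}X_{j,s},\qquad w_k=\sqrt{\frac L{V_k}},\qquad \mu_k^\pm=\hat\mu_k\pm w_k .$$

To *prune* a set $\mathcal A$ of active arms is to delete every $k\in\mathcal A$ with $\mu_k^->\min_{j\in\mathcal A}\mu_j^+$. Pruning never empties the set.

The algorithm makes $p$ descending passes over the arms up to $n=\lceil\kappa\rceil$. For $q=0,\dots,p$, put

$$n_q=n^{1+\alpha-2^{p-q}\alpha},\qquad P_q=Tn_q/n .$$

Then $1=n_0\le n_1\le\dots\le n_p=n$. In pass $q\ge1$, the sampling target of arm $k$ is

$$Q_q(k)=\begin{cases}P_q,&k\le n_q,\\ P_{q-1},&k>n_q.\end{cases}$$

Short arms are thus measured one pass ahead of long arms.

**Algorithm 1: Multi-Pass Elimination**

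1. Set $\mathcal A=[n]$. Stop whenever slot $T$ ends.
2. For $q=1,\dots,p$, repeat the following while some $k\in\mathcal A$ has $V_k<Q_q(k)$:
   - Play the largest such $k$.
   - Update the estimates and prune $\mathcal A$.

**Theorem 3.** *Algorithm 1 is an $r$-policy. For every update cost and instance, it satisfies*

$$R(T)=O\big((r+1)\,\Psi\log^{3/2}T\big),$$

*with an absolute implied constant.*

The proof is in Appendix C. Combining the two theorems gives the main result.

**Corollary 4.** *Uniformly in $K\ge2$ and $r\ge0$, we have $R_r^*(K,T)=\tilde\Theta(\Psi)$, where the hidden factors are polylogarithmic in $T$.*

*Moreover, fix $\eta>0$ and $\gamma\ge2$, and let $T^\eta\le K\le T^{1/3}$. As $T\to\infty$, the least $r$ with $R^*_r(K,T)\le\sqrt T(\ln T)^\gamma$ is $(1+o(1))\log_2\log_2K$.*

The proof is in Appendix D.

### C. Convex Update Costs

When $C$ is convex, so is $\beta_k+C(k)$. A rough estimate of a very short arm can then certify that halving the interval loses little. The policy can move down before it knows which arm is best, and does not need to return.

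**Algorithm 2: Certified Halving**

1. Set $b=n=\min\{K,\lceil\sqrt T\rceil\}$, $\mathcal A=[b]$ and $\varepsilon=4\sqrt{L/T}$. Play arm $n$ once. Stop whenever slot $T$ ends.
2. Update the estimates, prune $\mathcal A$, and put $b'=\lfloor b/2\rfloor$.
3. Check whether some $j\in\mathcal A$ with $j\le b'$ satisfies
$$j(\mu_j^+-\mu_l^-)\le\varepsilon b\quad\text{for all } l\in\mathcal A \text{ with } l>b'.$$
If so, set $b=b'$, reset $\mathcal A=[b]$, and go to Step 2.
4. Otherwise, play $\max\mathcal A$ and go to Step 2.

**Theorem 5.** *Algorithm 2 is a $0$-policy. If $C$ is convex, it satisfies $R(T)=O(\sqrt T\log^{3/2}T)$ on every instance, with an absolute implied constant.*

The proof is in Appendix E. The rate is optimal up to logarithms, since Step 1 of Appendix B gives $\Omega(\sqrt T)$ for a constant update cost. After scaling, Theorem 5 covers the affine cost used in the simulations of [1].

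## V. Conclusion

We have determined, up to logarithmic factors, the worst-case regret of timing bandits under any budget of lengthenings. For $K\le T^{1/3}$, the factor $\sqrt K$ in [1] is unavoidable for policies that never lengthen the interval, and each additional lengthening more than halves its exponent. Convex update costs remove the penalty.

Two questions remain open. One is the exact logarithmic factor. The other is the trade-off for a given update cost that is neither convex nor strictly concave.

## Appendix

### A. Proof of Lemma 1

The age in a slot is determined before its cost is drawn. If the last cycle is also charged an update, the policy's expected cost is therefore

$$\mathbb E\sum_i\big(\beta_{k_i}+C(k_i)\big)=T\mu^*+\mathbb EH.$$

Omitting that charge lowers the cost by an amount in $[0,1]$.

Let $\ell=T\bmod k^*$. The periodic benchmark costs $T\mu^*+\beta_\ell-\ell\mu^*$. Since $g$ is non-decreasing, so is $\beta_k/k$, and hence $\beta_\ell\le\ell\mu^*$. Also $\beta_\ell+C(\ell)\ge\ell\mu^*$. The benchmark thus lies in $[T\mu^*-1,T\mu^*]$, which proves the first claim.

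The second claim is immediate if $n\ge k^*$. Otherwise, $\mu_n\le\beta_{k^*}/k^*+1/n\le\mu^*+1/n$. ∎

### B. Proof of Theorem 2

An $r$-policy produces at most $r+1$ non-increasing runs, so it has no strictly increasing subsequence of length $r+2$. It therefore suffices to treat the larger class of policies in the theorem.

Let $\mathcal F_t$ be generated by the policy's random seed and the observations through slot $t$. Whether a cycle ends at slot $t$ is $\mathcal F_t$-measurable. We use a standard second-moment change of measure.

**Lemma 6.** *Consider two Bernoulli instances with means $g,g'$ taking values in $[1/4,3/4]$. Suppose that they agree outside a set $B$ of ages and differ by at most $\delta$ on $B$. Let $\sigma\le T$ be a stopping time. Let $\mathcal E\in\mathcal F_\sigma$ be an event on which at most $s$ of the first $\sigma$ slots have age in $B$. Then*

$$\Pr\nolimits_g(\mathcal E)^2\le e^{16\delta^2s/3}\,\Pr\nolimits_{g'}(\mathcal E).$$

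*Proof.* Let $Z_t$ be the likelihood ratio of $g$ to $g'$ on $\mathcal F_t$. Let $S_t$ count the slots up to $t$ with age in $B$, and put $\lambda=16\delta^2/3$. If slot $t$ has age $j$, then

$$\mathbb E_{g'}\big[(Z_t/Z_{t-1})^2\mid\mathcal F_{t-1}\big]=1+\frac{(g(j)-g'(j))^2}{g'(j)(1-g'(j))}\le e^{\lambda\mathbf 1\{j\in B\}}.$$

So $Z_t^2e^{-\lambda S_t}$ is a supermartingale under $g'$. Optional stopping gives $\mathbb E_{g'}[Z_\sigma^2\mathbf 1_{\mathcal E}]\le e^{\lambda s}$. Now apply Cauchy–Schwarz to $\Pr_g(\mathcal E)=\mathbb E_{g'}[Z_\sigma\mathbf 1_{\mathcal E}]$. ∎

By Lemma 1, it is enough to find an instance with $\mathbb EH\ge2^{-16}\Psi$. All our instances perturb the means $3/4-c_j$, under which every arm has $\mu_k=3/4$.

Put $y=\lfloor\log_2\kappa\rfloor-1$ and $\theta=\lfloor\alpha y\rfloor$. Then $\kappa/4<2^y\le\kappa/2$. Since $\alpha\le1$, this gives

$$\Psi^2\le8T\,2^\theta. \tag{1}$$

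**Step 1: the case $\theta\le9$.** Let $\delta=1/(8\sqrt T)$. Take any concave $C$ with $c_1\le1/4$ and $c_1-c_2\ge\delta$. The constant cost $1/4$ qualifies. So does any fixed strictly concave cost with $c_1\le1/4$, when $T$ is large.

The means $g^\pm(j)=3/4-c_j\pm\delta\mathbf 1\{j=1\}$ are non-decreasing and lie in $[1/4,3/4]$. They give $\mu_k=3/4\pm\delta/k$. Under $g^+$ we have $h(1)\ge\delta/2$. Under $g^-$ we have $h(k)\ge k\delta/2$ for all $k\ge2$.

Let $\mathcal E$ be the event that at least $T/2$ slots lie in cycles of length one. Then $H\ge\delta T/4$ on $\mathcal E$ under $g^+$, and on the complement of $\mathcal E$ under $g^-$.

If $\Pr_{g^-}(\mathcal E)\le1/2$, then $\mathbb E_{g^-}H\ge\delta T/8$. Otherwise, Lemma 6 with difference $2\delta$ and $s=T$ gives $\Pr_{g^+}(\mathcal E)\ge e^{-1/3}/4\ge1/6$. Either way, one of the two instances has

$$\mathbb EH\ge\delta T/24=\sqrt T/192.$$

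This holds for every policy and every $\theta$. When $\theta\le9$, (1) gives $\Psi\le64\sqrt T$, and the theorem follows. From now on, assume $\theta\ge10$.

**Step 2: the ladder.** For $d=0,\dots,p$, put

$$x_d=2^{\,y+5d-(2^d-1)\theta},\qquad B_d=\{x_d+1,\dots,2x_d\}.$$

Since $(2^p-1)\theta\le y$, each $x_d$ is a positive integer. For $d\ge1$, using $2^{d-1}\theta\ge10d$,

$$\frac{x_d}{x_{d-1}}=2^{5-2^{d-1}\theta}\le32^{-d},\qquad \frac{x_d}{x_{d-1}^2}=\frac{2^{10}\,32^{-d}}{x_0\,2^\theta}. \tag{2}$$

As $2x_0\le K$, the blocks $B_d$ are disjoint subsets of $[K]$.

Since $2^{10}\le x_0\le\sqrt T/2$, the integer $N=\lfloor T/(8x_0)\rfloor$ is at least $T/(16x_0)$. Define

$$\rho=2^{-7}\sqrt{x_02^\theta/N},\qquad \delta_0=\frac{\rho}{x_0},\qquad \delta_d=\frac{4^d\rho}{x_{d-1}}\quad(1\le d\le p).$$

From $2^\theta\le x_0^\alpha$ we get $\rho^2\le2^{-10}x_0^{2+\alpha}/T\le2^{-10}$, so $\rho\le1/32$. By (2), $\delta_dx_d\le8^{-d}\rho$ for all $d\ge0$. Also $\delta_0\le\delta_d/4$ for $d\ge1$.

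**Step 3: the instances.** Take any concave $C$ satisfying

$$c_1\le1/4,\qquad c_{x_d}-c_{x_d+1}\ge\delta_d\quad(0\le d\le p). \tag{3}$$

One choice is $C(k)=\sum_{d=0}^p\delta_d\min\{k,x_d\}$, which is at most $8\rho/7<1/4$.

A fixed strictly concave cost with $c_1\le1/4$ also satisfies (3) for large $T$. Indeed, for $T\ge K^3$ the numbers $\theta$ and $x_d$ do not depend on $T$, and $\delta_d\to0$ as $T\to\infty$.

Define $p+1$ Bernoulli instances by

$$g_0(j)=\tfrac34-c_j-\delta_0\mathbf 1\{j\in B_0\},\qquad g_d(j)=g_0(j)-\delta_d\mathbf 1\{j\in B_d\}\quad(1\le d\le p).$$

All these means lie in $[1/4,3/4]$. They are non-decreasing in $j$, because (3) absorbs the drop at the left end of each block. Write $\Pr_d$ and $\mathbb E_d$ for instance $d$.

Assign a cycle of length $k$ to *class $0$* if $k>x_0$, and to *class $d\ge1$* if $x_d<k\le x_{d-1}$. Let $\tau_d$ be the slot in which the $N$-th cycle of class $d$ ends, with $\tau_d=\infty$ if there is none. For $1\le d\le p$, define

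$$\mathcal E_d=\big\{\tau_{d-1}<\tau_e\ \text{ for all } e\in\{0,\dots,d\}\setminus\{d-1\}\big\}.$$

On this event $\tau_{d-1}$ is finite.

**Step 4: the cost of missing the top rung.** In instance $0$,

$$\mu_k=\tfrac34-\delta_0\,\frac{|B_0\cap[k]|}k .$$

Thus $\mu^*=3/4-\delta_0/2$, and $\mu_k-\mu^*\ge\delta_0/4$ unless $x_0<k<4x_0$. If $\tau_0=\infty$, cycles with length in that range cover at most $4Nx_0\le T/2$ slots. Hence

$$H\ge\delta_0T/8\ge\rho N\quad\text{on }\{\tau_0=\infty\}\text{ in instance }0. \tag{4}$$

**Step 5: the cost of skipping a rung.** In instance $d\ge1$, we have $\mu^*\le\mu_{2x_d}=3/4-\delta_d/2$. For $k>x_{d-1}$,

$$\mu_k\ge\frac34-\frac{\delta_dx_d}k-\frac{\delta_0}2\ge\frac34-\frac{\delta_d}{32}-\frac{\delta_d}8 .$$

Each cycle of class $d-1$ therefore has $h(k)\ge x_{d-1}\delta_d/4=4^{d-1}\rho$. Hence

$$H\ge4^{d-1}\rho N\quad\text{on }\mathcal E_d\text{ in instance }d. \tag{5}$$

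**Step 6: comparing the instances.** Only cycles of classes $0,\dots,d$ reach $B_d$, and each spends at most $x_d$ slots there. On $\mathcal E_d$, each of these classes has had at most $N$ cycles by slot $\tau_{d-1}$. So at most $s=(d+1)Nx_d$ slots up to that time have age in $B_d$. By (2),

$$\frac{16}3\delta_d^2s=\frac{16}3(d+1)\,16^d\rho^2N\,\frac{2^{10}\,32^{-d}}{x_02^\theta}=\frac{d+1}{3\cdot2^d}\le\frac13 .$$

Lemma 6, applied with $\sigma=\min\{\tau_{d-1},T\}$, gives

$$\Pr\nolimits_0(\mathcal E_d)^2\le e^{1/3}\Pr\nolimits_d(\mathcal E_d). \tag{6}$$

**Step 7: conclusion.** Suppose that $\mathbb E_dH\le\rho N/32$ for all $d=0,\dots,p$. By (4), (5) and Markov's inequality,

$$\Pr\nolimits_0(\tau_0=\infty)\le\tfrac1{32},\qquad \Pr\nolimits_d(\mathcal E_d)\le\tfrac1{32}\,4^{1-d}.$$

Then (6) yields

$$\Pr\nolimits_0(\tau_0=\infty)+\sum_{d=1}^p\Pr\nolimits_0(\mathcal E_d)\le\frac1{32}+\frac{e^{1/6}}{\sqrt{32}}\sum_{d\ge1}2^{1-d}<\frac12 .$$

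So in instance $0$, with probability greater than $1/2$, $\tau_0$ is finite and no $\mathcal E_d$ occurs.

On that event, suppose that $\tau_{d-1}<\dots<\tau_0<\infty$ for some $1\le d\le p$. Since $\mathcal E_d$ fails, $\tau_d\le\tau_{d-1}$. Equality is impossible because the classes are disjoint. By induction,

$$\tau_p<\tau_{p-1}<\dots<\tau_0<\infty.$$

The cycles ending at these slots form a strictly increasing subsequence of length $p+1=r+2$. This contradicts the assumption on the policy.

Some instance therefore has

$$\mathbb EH>\frac{\rho N}{32}=2^{-12}\sqrt{Nx_02^\theta}\ge2^{-14}\sqrt{T2^\theta}\ge2^{-16}\Psi,$$

where the last inequality uses (1). ∎

### C. Proof of Theorem 3

**Feasibility.** Within a pass, the set $\{k\in\mathcal A:V_k<Q_q(k)\}$ only shrinks. So lengthenings occur only between passes, and there are at most $r$ of them. In pass $p$ every target equals $T$, while $V_k$ is at most the number of elapsed slots. The algorithm therefore runs until the horizon. Its first cycle has length $n\le T$, after which all estimates are defined.

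**The clean event.** We may draw all the variables $X_{j,s}$ independently in advance. For fixed $k$ and $m$, the estimate with $m_k=m$ averages $km$ independent variables in $[0,1]$. By Hoeffding's inequality, its error exceeds $\sqrt{L/(km)}$ with probability at most $2e^{-2L}=2T^{-4}$.

A union bound over $k\le n$ and $m\le T$ shows that, with probability at least $1-2T^{-2}$, we have $|\hat\mu_k-\mu_k|\le w_k$ for all arms at all times. Since $H\le2T$, the complement contributes $O(1)$ to $\mathbb EH$. We work on the clean event from now on.

Let $k^\circ$ be a best arm in $[n]$, with average cost $\mu^\circ$. It is never pruned, and every arm $k$ that survives a pruning satisfies

$$\mu_k-\mu^\circ\le2w_k+2w_{k^\circ}. \tag{7}$$

**One cycle.** The identity $n_q^2=n^{1+\alpha}n_{q-1}$ gives, with $W=\sqrt{Tn^\alpha}$,

$$P_q^2=W^2P_{q-1},\qquad n_qP_q=W^2n_{q-1}\qquad(1\le q\le p). \tag{8}$$

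Consider a play of arm $k$ in pass $q$, preceded by $s\ge1$ cycles of the same pass. Those cycles have length at least $k$, so $m_j\ge s$ for all $j\le k$. In particular,

$$ks\le V_k<Q_q(k)\le P_q\le T .$$

Write $V=V_{k^\circ}$. If $q\ge2$, then $V\ge Q_{q-1}(k^\circ)$, because pass $q-1$ has ended. We claim that

$$(ks)^2\le W^2V. \tag{9}$$

*Case 1: $k^\circ>k$.* Arm $k^\circ$ is active but was not chosen, so $V\ge Q_q(k^\circ)\ge P_{q-1}$. By (8), $(ks)^2\le P_q^2\le W^2V$.

*Case 2: $k^\circ\le k\le n_q$.* If $k^\circ<n_{q-1}$, then $q\ge2$ and $V\ge Q_{q-1}(k^\circ)=P_{q-1}$. We conclude as in Case 1. Otherwise $V\ge n_{q-1}s$, and (8) gives

$$(ks)^2\le n_qs\,P_q=W^2n_{q-1}s\le W^2V.$$

*Case 3: $k^\circ\le k$ and $k>n_q$.* Now $ks\le P_{q-1}$. If $q\ge2$, then $V\ge P_{q-2}$, so $(ks)^2\le P_{q-1}^2\le W^2V$. If $q=1$, then $V\ge s$, so $(ks)^2\le ns\,P_0=Ts\le W^2V$.

This proves (9), which gives $kw_{k^\circ}\le W\sqrt L/s$. We also have $kw_k\le\sqrt{Lks}/s\le W\sqrt L/s$. By (7),

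$$k(\mu_k-\mu^\circ)\le4W\sqrt L/s .$$

**Summation.** Bound the excess cost of the first cycle of each pass, and of the last cycle overall, by $n+1$. Summing over the remaining cycles gives

$$H\le(p+1)(n+1)+4pW\sqrt L\,(1+\ln T)+T(\mu^\circ-\mu^*).$$

Since $n\le2\kappa$, we have $n\le2\sqrt T\le2\Psi$ and $W\le\sqrt2\,\Psi$. The last term vanishes if $n=K$. Otherwise $\kappa=T^{1/(2+\alpha)}$, and Lemma 1 bounds that term by $T/\kappa=\Psi$. The theorem now follows from the first part of Lemma 1. ∎

### D. Proof of Corollary 4

Let $r_0=\lceil\log_2\log_2\min\{K,T\}\rceil$. For $r\ge r_0$ we have $\kappa^\alpha\le2$, so $\sqrt T\le\Psi\le\sqrt{2T}$. Running Algorithm 1 with $\min\{r,r_0\}$ lengthenings therefore gives regret $O((r_0+1)\Psi\log^{3/2}T)$. Together with Theorem 2, this proves the first claim.

For the second claim, the same upper bound shows that $r_0$ lengthenings suffice when $T$ is large. Conversely, $K\le T^{1/3}$ implies $\kappa=K$. If $R_r^*\le\sqrt T(\ln T)^\gamma$, then Theorem 2 gives, for large $T$,

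$$K^{1/(2^{r+2}-2)}\le2^{17}(\ln T)^\gamma.$$

Hence $r\ge\log_2\log_2K-O(\log\log\log T)$. Since $K\ge T^\eta$, the error term is $o(\log\log K)$. ∎

### E. Proof of Theorem 5

**Feasibility.** Between halvings, $\mathcal A$ only shrinks. An arm played in Step 4 exceeds $b'$, since otherwise the test in Step 3 would hold vacuously. It is thus longer than every arm available after the next halving. So the intervals never increase.

Consequently, every active arm has $m_k=m$, the total number of completed cycles. The arm $k$ about to be played satisfies $km\le T$.

We work on the clean event of Appendix C. Let $k^\circ$ be a best arm in the current range $[b]$, with average cost $\mu^\circ$. It remains active until the next halving, and (7) holds after each pruning.

**The loss from a halving.** If $k^\circ\le b'$, halving does not change $\mu^\circ$. Otherwise, the test with $l=k^\circ$ provides $j\le b'$ such that $j(\mu_j-\mu^\circ)\le\varepsilon b$.

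The function $f(k)=k(\mu_k-\mu^\circ)$ is convex on $[K]$, because its increments $g(k)+c_k-\mu^\circ$ are non-decreasing for $k\ge2$. Since $j\le b'<k^\circ$,

$$f(b')\le\max\{f(j),f(k^\circ)\}\le\varepsilon b .$$

So $\mu_{b'}-\mu^\circ\le\varepsilon b/b'\le3\varepsilon$. There are at most $\log_2n$ halvings. Initially $\mu^\circ-\mu^*\le T^{-1/2}$, either because $n=K$ or by Lemma 1. Hence, at all times,

$$\mu^\circ-\mu^*\le T^{-1/2}+3\varepsilon\log_2n. \tag{10}$$

**One cycle.** Suppose that Step 4 plays $k$. Then $k\ge k^\circ$, so $w_k\le w_{k^\circ}$, and (7) gives $\mu_k-\mu^\circ\le4w_{k^\circ}$.

If $k^\circ>b'$, then $k\le2k^\circ$, and

$$k(\mu_k-\mu^\circ)\le4\sqrt{2Lk/m}\le4\sqrt{2LT}/m .$$

If $k^\circ\le b'$, the test failed for $j=k^\circ$. Some active $l>b'$ therefore satisfies

$$\varepsilon b<k^\circ(\mu_{k^\circ}^+-\mu_l^-)\le k^\circ(2w_{k^\circ}+2w_l)\le4k^\circ w_{k^\circ},$$

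where we used $\mu^\circ\le\mu_l$. Since $k\le b$, it follows that

$$k(\mu_k-\mu^\circ)\le\frac{16k^\circ w_{k^\circ}^2}{\varepsilon}=\frac{16L}{\varepsilon m}=\frac{4\sqrt{LT}}m .$$

**Summation.** Bound the excess cost of the first and last cycles by $n+1$ each. Summing over $m$ and using (10),

$$H\le2(n+1)+4\sqrt{2LT}\,(1+\ln T)+\sqrt T+12\sqrt{LT}\log_2n=O(\sqrt T\log^{3/2}T).$$

Lemma 1 completes the proof. ∎
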